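# How Far Can Local Structure Take Graph Neural Networks Beyond Weisfeiler-Lehman?

Claude

*Autonomous unpublished manuscript*

## Abstract

Many graph neural networks (GNNs) go beyond the Weisfeiler-Lehman test by feeding the structure of neighborhood subgraphs and their overlaps into message passing. We determine the limit of this approach as a whole. A layer may perform any equivariant computation on neighborhoods of radius $r$, neighborhoods communicate through tensors of order $m$ on their overlaps, and depth is unrestricted. We prove that such networks distinguish two graphs exactly when the graphs have different homomorphism counts from a pattern with a tree decomposition of breadth at most $r$ and adhesion at most $m$. Conversely, every connected pattern that these networks can count has a decomposition of adhesion at most $m$ and breadth at most $11r$. For $m\le2$ the radius is preserved exactly, and we show that this fails in general. In particular, even with unlimited order, a fixed radius suffices to count a family of connected patterns if and only if the patterns are uniformly quasi-isometric to trees. The same geometric condition governs whether local networks identify graphs up to isomorphism.

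## 1 Introduction

Message-passing GNNs are at most as expressive as the Weisfeiler-Lehman test, or 1-WL (Xu et al., 2019; Morris et al., 2019). Higher-order tests remove this bound, but they store a state for every $k$-tuple of nodes. A popular alternative is to keep each layer local and let it see more of a neighborhood. Wijesinghe & Wang (2022) gave this idea a general form. They compared subtree, overlap and subgraph isomorphism of neighborhoods, and showed that *structural coefficients* computed from overlap subgraphs take message passing beyond 1-WL.

That result leaves the ceiling unknown. One can design better coefficients, recompute them at every layer, replace vectors by tensors on the overlaps, and stack more layers. The question we study is: *what can be achieved by all such designs together?*

Our answer rests on three observations. (i) Once computation inside a neighborhood is free, two resources remain: the radius $r$ of a neighborhood, and the number $m$ of nodes that a message can refer to jointly. (ii) These correspond to two parameters of a tree decomposition: the radius of a bag and the size of the overlap between adjacent bags. The size of a bag, which governs $k$-WL, plays no role. (iii) Up to a constant factor in the radius, there is just one obstruction to such a decomposition: two distant connected sets that no small local cut separates.

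**Contributions.**

- We define a most expressive local network for each $(r,m)$ and characterize its distinguishing power exactly by homomorphism counts (Section 2, Theorem 1).
- We characterize the patterns it can count, exactly in the order and up to a constant factor in the radius. For networks with node or pair states, the characterization is exact in both (Section 3, Theorem 2).
- We deduce a dichotomy for pattern families, show that radius and order cannot substitute for each other, and find the sharp limit $4r$ on the length of countable cycles (Corollaries 1–3).
- We show that local networks identify all graphs of a given large-scale shape precisely when that shape is a tree (Section 4, Theorem 3).

**Related work.** Homomorphism counts from graphs of bounded treewidth characterize the WL hierarchy (Dvořák, 2010; Dell et al., 2018). Neuen (2024), building on Roberson (2022), proved that no other patterns are counted. Homomorphism counts have since been used to analyze GNNs with prescribed pattern features (Barceló et al., 2021), subgraph and folklore-type GNNs (Zhang et al., 2024; Zhou & Zhang, 2024), and refinement on hypergraphs and relational structures (Scheidt & Schweikardt, 2023; Aivasiliotis et al., 2026). These works fix the features or the form of the update. We allow every local update.

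Closer to our setting, Papp & Wattenhofer (2022) give each node the isomorphism type of its $r$-neighborhood, and show that cycles of length $2r+1$ become countable while those of length $2r+2$ do not. Wang et al. (2023) build a hierarchy from subgraphs inside neighborhoods. De Haan et al. (2020) pass equivariant objects between neighborhoods. To our knowledge, the joint limit of such constructions has not been characterized.

Our proof of Theorem 1 adapts the interpolation arguments of Lovász and Dvořák. Our counterexamples use the construction of Cai, Fürer & Immerman (1992) in Roberson's form. For treewidth, such counterexamples are matched to decompositions by the monotonicity of a search game (Seymour & Thomas, 1993). Monotonicity can fail when searchers occupy prescribed sets (Adler, 2004), so we build the decomposition directly. We start from the bottleneck and layering arguments of metric graph theory (Manning, 2005; Dourisboure & Gavoille, 2007; Dragan & Köhler, 2014), and add an uncrossing step that preserves the adhesion.

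## 2 A Two-Parameter Hierarchy of Local Networks

In this section, we define local networks and characterize the graphs they distinguish.

Graphs are finite, nonempty, simple and undirected, and have no input features. Fix $r\ge1$ and $m\in\{1,2,\dots,\infty\}$. Let $B(v)$ be the set of nodes at distance at most $r$ from $v$. We call it a *ball*, and we call the subgraph $S_v$ that it induces the *neighborhood subgraph* of $v$. For a node set $A$, let $N(A)$ be the set of its neighbors outside $A$, and let $N[A]=A\cup N(A)$.

A *tuple* is a finite sequence of at most $m$ nodes, possibly empty. A node $v$ *covers* a tuple or a set if all its entries lie in $B(v)$.

**Definition 1.** An *$(r,m)$-network* starts from a constant state $h^{(0)}$ on tuples and applies finitely many layers

$$h^{(t+1)}(\bar x)=\mathrm{COMBINE}_t\Big(h^{(t)}(\bar x),\ \{\!\{\,\omega_t(S_v,h^{(t)},v,\bar x)\mid v\text{ covers }\bar x\,\}\!\}\Big).\tag{1}$$

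Here $(S_v,h^{(t)},v,\bar x)$ is the graph $S_v$, together with the states of all tuples inside it, and with $v$ and $\bar x$ marked. The function $\omega_t$ is any isomorphism invariant of this structure, and $\mathrm{COMBINE}_t$ is arbitrary. The output is the last state of the empty tuple.

Only covered tuples need to be stored. Two neighborhoods $S_u$ and $S_v$ communicate through the tuples in their overlap $S_u\cap S_v$, and the empty tuple provides a global readout at every layer. Every model in the framework of Wijesinghe & Wang, including GraphSNN, is a $(1,1)$-network. Appendix A gives further examples.

Let $\chi^{(t)}$ be the state obtained when $\omega_t$ returns the isomorphism type of its argument and $\mathrm{COMBINE}_t$ returns the pair of its arguments. We call these states *colors*. Write $G\equiv_{r,m}H$ if the empty tuples of $G$ and $H$ have the same color for every $t$. By induction, $\chi^{(t)}$ determines $h^{(t)}$ in every network. Thus $G\equiv_{r,m}H$ holds exactly when no $(r,m)$-network distinguishes $G$ from $H$.

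Recall that a *tree decomposition* of $F$ assigns a bag of nodes to each vertex of a tree. Every node and every edge of $F$ lies in some bag, and the bags containing a given node form a subtree. The intersections of adjacent bags are the *adhesion sets*.

**Definition 2.** An *$(r,m)$-decomposition* of $F$ is a tree decomposition in which each bag is contained in a ball of radius $r$ of $F$, and each adhesion set has at most $m$ nodes. We write $\mathcal T_{r,m}$ for the class of graphs that have one.

The least $r$ with $F\in\mathcal T_{r,\infty}$ is the *tree-breadth* of $F$ (Dragan & Köhler, 2014). Let $\hom(F,G)$ be the number of homomorphisms from $F$ to $G$. The following theorem describes exactly what local networks see.

**Theorem 1.** *$G\equiv_{r,m}H$ if and only if $\hom(F,G)=\hom(F,H)$ for all $F\in\mathcal T_{r,m}$.*

All proofs are given in Appendix B.

## 3 What Local Networks Can Count

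A pattern $F$ is *$(r,m)$-countable* if $G\equiv_{r,m}H$ implies $\hom(F,G)=\hom(F,H)$. Theorem 1 gives no upper bound on the countable patterns, because counts from one class can determine counts from a larger one. For an upper bound we use the following obstruction.

**Definition 3.** An *$(r,m)$-refuge* in a connected graph $F$ assigns to each node $c$ a nonempty set $R_c\subseteq V(F)\setminus B(c)$ with the following property. For all nodes $c,c'$, all $x\in R_c$, and all $Z\subseteq B(c)\cap B(c')$ with $|Z|\le m$, there is a path in $F-Z$ from $x$ to $R_{c'}$.

A refuge lets a defect stay out of sight while the network moves its attention from one neighborhood to another.

Call $G$ a *thickening* of $F$ if there is a surjection $\pi:V(G)\to V(F)$ such that, for all $x,y$,

$$d_F(\pi x,\pi y)\le d_G(x,y)\le d_F(\pi x,\pi y)+2.\tag{2}$$

**Lemma 1.** *If $F$ has an $(r,m)$-refuge, then it has thickenings $G_0\equiv_{r,m}G_1$ with $\hom(F,G_0)\ne\hom(F,G_1)$. They also contain different numbers of subgraphs isomorphic to $F$.*

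**Lemma 2.** *If a connected graph $F$ has no $(r,m)$-refuge, then $F\in\mathcal T_{11r,m}$ and $F\in\mathcal T_{3r,\infty}$. If moreover $m\le2$, then $F\in\mathcal T_{r,m}$.*

Together with Theorem 1, these lemmas give our main result.

**Theorem 2.** *Let $F$ be connected.*

*(a) If $F\in\mathcal T_{r,m}$, then $F$ is $(r,m)$-countable.*

*(b) If $F$ is $(r,m)$-countable, then $F\in\mathcal T_{11r,m}$, and $F$ has tree-breadth at most $3r$.*

*(c) For $m\le2$, $F$ is $(r,m)$-countable if and only if $F\in\mathcal T_{r,m}$.*

For $r=m=1$, the countable patterns are those in which each block has a node adjacent to all other nodes of that block. No choice of structural coefficients, aggregation or depth takes the GraphSNN framework beyond these patterns.

**Dichotomy.** For families of patterns, the constant factor disappears. We use the known fact that a family of connected graphs has bounded tree-breadth exactly when its members are quasi-isometric to trees with uniform constants. Berger & Seymour (2024) state this for bag diameter, which is within a factor of two of breadth.

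**Corollary 1.** *Fix $m$ and a family $\mathcal F$ of connected patterns. Some radius $r$ makes all of $\mathcal F$ $(r,m)$-countable if and only if $\mathcal F\subseteq\mathcal T_{\rho,m}$ for some $\rho$. For $m=\infty$, this means that $\mathcal F$ is uniformly quasi-isometric to trees.*

For example, all chordal patterns are countable at radius one, although their treewidth is unbounded. Cycles have treewidth two, yet no radius suffices for all of them.

**Trade-offs.** The next corollary shows that the two resources are independent.

**Corollary 2.** *The relation $\equiv_{r',m'}$ implies $\equiv_{r,m}$ if and only if $r'\ge r$ and $m'\ge m$.*

In particular, unlimited depth and order cannot make up for one hop of radius.

**Subgraph counts.** A *quotient* of $F$ is a loopless graph obtained by identifying nodes of $F$ and merging parallel edges.

**Corollary 3.** *The number of subgraphs isomorphic to a connected graph $F$ is determined by $\equiv_{r,m}$ if and only if every quotient of $F$ is $(r,m)$-countable. The number of $\ell$-cycles is determined by $\equiv_{r,\infty}$ if and only if $\ell\le4r$.*

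**Tightness.** Some loss in the radius in Theorem 2(b) is unavoidable, because a layer can invert a matrix inside a neighborhood.

**Proposition 1.** *There is a connected pattern on 15 nodes that is $(1,7)$-countable but does not belong to $\mathcal T_{1,\infty}$.*

## 4 Which Graphs Local Networks Can Identify

We now turn from patterns to input graphs. Radius $r$ *identifies* $G$ if every $H$ with $H\equiv_{r,\infty}G$ is isomorphic to $G$. The following theorem shows that tree-breadth is again the deciding parameter.

**Theorem 3.** *Radius $2\rho+1$ identifies every connected graph of tree-breadth at most $\rho$. Every connected graph of tree-breadth greater than $3r$ has two non-isomorphic thickenings that no $(r,\infty)$-network distinguishes. Hence, for any class of connected graphs, a fixed radius identifies all thickenings of its members if and only if the class has bounded tree-breadth.*

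## 5 Conclusions

We have characterized how far local structure can take message passing. The radius of a layer corresponds to the breadth of a tree decomposition, and the order of its messages to the adhesion. The results concern expressive power and place no bound on the cost of a layer. For $m\ge3$ we determine the countable patterns only up to a constant factor in the radius, and the best factor remains open.

# Appendix

## A. Connections to Previous Work

In each architecture in Table 1, a message is an invariant function of one neighborhood and the states inside it. The architecture is therefore an instance of Eq. 1, and our impossibility results apply to it.

| Architecture | $(r,m)$ |
|---|---|
| GIN, GraphSNN, and any structural coefficient $\omega(S_v,S_{vu})$ | $(1,1)$ |
| Counts of connected substructures of diameter at most $r$ (Bouritsas et al., 2020) | $(r,1)$ |
| Isomorphism types of $r$-neighborhoods (Papp & Wattenhofer, 2022) | $(r,1)$ |
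| GNN-AK on $r$-hop subgraphs, with any equivariant base model (Zhao et al., 2022) | $(r,1)$ |
| Folklore 2-WL on pairs at distance at most $r$ (Zhou et al., 2023) | $(r,2)$ |

Table 1: Existing models as local networks.

Definition 1 does not cover random node identifiers, or global layers that update states on distant pairs of nodes.

## B. Proofs for Lemmas and Theorems

### Proof for Theorem 1

**Colors determine counts.** Take a rooted $(r,m)$-decomposition of $F$ with nonempty bags $\beta_p\subseteq B(c_p)$. The center $c_p$ need not belong to its bag, so we will average over its possible images.

If $c_p\in\beta_p$, let $\bar b_p=(c_p)$. Otherwise, let $\bar b_p$ list the adhesion set at $p$ in the direction of the bags containing $c_p$. In both cases $\bar b_p$ is a tuple in $\beta_p$ that meets every path from $c_p$ to $\beta_p$. For a map $g$ from $\beta_p$ to $V(G)$, put

$$C_p(g)=\{v\in V(G): d_G(v,g(b))\le d_F(c_p,b)\text{ for all }b\in\bar b_p\}.$$

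Every member of $C_p(g)$ covers $g(\bar b_p)$, and distances from $v$ within $B(v)$ can be read from $S_v$. So $|C_p(g)|$ is determined by $\chi^{(1)}(g(\bar b_p))$.

Let $w_p(g)$ be the fraction of members of $C_p(g)$ that cover $g(\beta_p)$, or $0$ if $C_p(g)$ is empty. If $g$ is a homomorphism on all of $F$, then $g(c_p)\in C_p(g)$, and the triangle inequality gives $w_p(g)=1$.

Let $F_p$ be the subgraph induced by the bags at or below $p$. Let $\bar a_p$ list the adhesion set between $p$ and its parent, and let it be empty at the root. Define $f_p(\bar x)$ as the sum of $\prod_{q\text{ at or below }p}w_q(g)$ over the homomorphisms $g:F_p\to G$ with $g(\bar a_p)=\bar x$. At the root this equals $\hom(F,G)$. Expanding $w_p$ gives

$$f_p(\bar x)=\sum_{v\text{ covers }\bar x}\ \sum_g\ \frac1{|C_p(g)|}\prod_{q\text{ child of }p}f_q(g(\bar a_q)),$$

where $g$ ranges over the homomorphisms $F[\beta_p]\to S_v$ with $g(\bar a_p)=\bar x$ and $v\in C_p(g)$.

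If $t\ge1$ and $\chi^{(t)}$ determines each $f_q$, then the inner sum is an invariant of $(S_v,\chi^{(t)},v,\bar x)$. Hence $\chi^{(t+1)}$ determines $f_p$. By induction from the leaves, a single network computes $\hom(F,G)$ for all $G$.

**Counts determine colors.** Fix $G$ and $H$. A *rooted pattern* $(F,\bar a)$ is a graph with an $(r,m)$-decomposition and a tuple $\bar a$ inside one bag, called the root bag. Its *count* at a tuple $\bar x$ is the number of homomorphisms sending $\bar a$ to $\bar x$. For finite $j\le m$, let $\mathcal A_j$ be the real span of these counts, viewed as functions on the finite set $V(G)^j\sqcup V(H)^j$.

We first record a gluing fact. Take a rooted pattern, and attach further rooted patterns by identifying their roots with tuples in its root bag. If a loop appears, the count is zero. Otherwise, after merging parallel edges, the result is a rooted pattern. To see this, join the root bags by tree edges and replace every bag by its image. Distances do not increase, and each new adhesion set is the image of a tuple. Within any one of the patterns, only nodes of the root bag are identified. This preserves the subtree condition and does not enlarge the old adhesion sets.

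In particular, $\mathcal A_j$ is closed under products. By polynomial interpolation, it is closed under applying any real function that fixes $0$.

We claim that for all $t$, $j$ and colors $\kappa$, the indicator of "$\bar x$ is covered and $\chi^{(t)}(\bar x)=\kappa$" belongs to $\mathcal A_j$.

For $t=0$, consider the trees consisting of a center and $j$ legs with lengths in $\{0,\dots,r\}$, rooted at the ends of the legs. Each is a rooted pattern with one bag. The sum of their counts is positive exactly on covered tuples, which proves the claim.

Assume the claim for $t$. Consider the finitely many isomorphism types $P$ of structures $(S_v,\chi^{(t)},v,\bar x)$ with $|\bar x|=j$ that occur in $G$ or $H$. Let $n_P(\bar x)$ be the number of nodes covering $\bar x$ that give type $P$. Let $i_P(\bar x)$ be the number of injective homomorphisms from the graph of $P$ into the input graph that preserve all tuple colors and send the marked tuple to $\bar x$. Such a map lands in the ball around the image of the center. Therefore

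$$i_P=\sum_{P'}\mathrm{inj}(P,P')\,n_{P'},$$

where $\mathrm{inj}(P,P')$ counts the injective homomorphisms preserving colors and marks. When types are ordered by their total number of nodes and edges, this system is triangular with positive diagonal. So each $n_P$ is a linear combination of the functions $i_{P'}$.

It remains to see that $i_P\in\mathcal A_j$. Möbius inversion over partitions of the nodes of $P$ writes $i_P$ as a linear combination of sums over homomorphisms $g$ from quotients of the graph of $P$. Each summand is a product of indicators prescribing the colors $\chi^{(t)}(g(\bar y))$ for tuples $\bar y$ of $P$. Finitely many indicators suffice even when $m=\infty$, since there are only finitely many maps $g$.

Each tuple $g(\bar y)$ is covered by the image of the center. By induction, we can replace its indicator by a linear combination of counts. After expanding the product, every term counts a quotient of the graph of $P$ with rooted patterns attached at tuples. The quotient has radius at most $r$ and can serve as one bag, so the gluing fact gives $i_P\in\mathcal A_j$.

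Thus every $n_P$ lies in $\mathcal A_j$. On covered tuples, the indicator of a color at time $t+1$ is the indicator of a color at time $t$ multiplied by a polynomial in the $n_P$. This proves the claim.

Finally, suppose that $G$ and $H$ have equal counts from $\mathcal T_{r,m}$. Then every function in $\mathcal A_0$ agrees on their empty tuples, and the claim gives $G\equiv_{r,m}H$. $\square$

### Proof for Lemma 1

**Construction.** Fix $w\in V(F)$, and let $E(u)$ be the set of edges at $u$. For $i\in\{0,1\}$, start with a copy of $F$. Add a node $(u,a)$ for each $u\in V(F)$ and each $a\in\mathbb F_2^{E(u)}$ with

$$\sum_{e\in E(u)}a_e=i\cdot[u=w].\tag{3}$$

Join $(u,a)$ to $u$. Join $(u,a)$ to $(u',a')$ if $uu'\in E(F)$ and $a_{uu'}=a'_{uu'}$. This defines $G_i$. The map $\pi$ sending both $u$ and $(u,a)$ to $u$ satisfies Eq. 2.

For $x\in V(F)$, an *$x$-shift* is a vector $z\in\mathbb F_2^{E(F)}$ with $\sum_{e\in E(u)}z_e=[u=w]+[u=x]$ for all $u$. The edge set of any $w$–$x$ path is one. Define $\sigma_z$ to fix the copy of $F$ and to send $(u,a)$ to $(u,a+z|_{E(u)})$. It is an isomorphism

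$$G_0-\pi^{-1}(x)\ \longrightarrow\ G_1-\pi^{-1}(x)$$

that commutes with $\pi$.

**Equivalence.** We prove by induction on $t$ that

$$\chi^{(t)}(\bar y)=\chi^{(t)}(\sigma_z\bar y)\tag{4}$$

whenever $\bar y$ is a tuple of $G_0$ with $\pi(\bar y)\subseteq B(c)$, and $z$ is an $x$-shift for some $x\in R_c$. This is trivial for $t=0$.

For the step, let $Z$ be the set of entries of $\pi(\bar y)$. Any node covering $\bar y$ or $\sigma_z\bar y$ lies over some $c'$ with $Z\subseteq B(c')$. Fix such a $c'$. The refuge gives a path in $F-Z$ from $x$ to some $x'\in R_{c'}$. Adding its edges to $z$ gives an $x'$-shift $z'$. No edge of the path is incident with $Z$, so $\sigma_{z'}\bar y=\sigma_z\bar y$.

In either graph, the ball around a node over $c'$ lies over $B(c')$, and so it avoids $\pi^{-1}(x')$. Hence $\sigma_{z'}$ matches the nodes $v$ over $c'$ in $G_0$ bijectively with those in $G_1$, and maps $S_v$ onto $S_{\sigma_{z'}v}$. By the induction hypothesis for $c'$, $x'$ and $z'$, it preserves $\chi^{(t)}$ on all tuples in $S_v$. The nodes over $c'$ therefore contribute the same multiset to Eq. 1 in both graphs. Taking all $c'$ together proves Eq. 4 for $t+1$.

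Applying Eq. 4 to the empty tuple gives $G_0\equiv_{r,m}G_1$.

**Counts.** The *shape* of a map $g:V(F)\to V(G_i)$ consists of $\pi\circ g$ and the set of nodes sent into the copy of $F$. We compare the homomorphisms of each shape.

If $\pi\circ g$ misses a node $x$, an $x$-shift gives a bijection between the homomorphisms of this shape into $G_0$ and into $G_1$. This bijection preserves injectivity.

Otherwise $\pi\circ g$ is a bijection, and every map of this shape is injective. Either the shape rules out a homomorphism into both graphs, or the homomorphisms are the solutions of a linear system in the vectors $a$. The coefficient matrix does not depend on $i$, and the system is homogeneous for $i=0$. So $G_0$ has at least as many solutions as $G_1$.

The inequality is strict when $\pi\circ g$ is the identity and the copy of $F$ is unused. Indeed, summing Eq. 3 over all $u$ then gives $0=i$. Thus $G_0$ admits strictly more homomorphisms from $F$, and strictly more injective ones. $\square$

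### Proof for Lemma 2

Let $F$ be connected and have no $(r,m)$-refuge.

**Step 1: local cuts.** *If $Q$ and $Q'$ are nonempty connected sets at distance greater than $2r$, then they are separated by a set $Z$ that is disjoint from both, has at most $m$ nodes, and lies in a ball.*

Suppose not. No ball meets both sets, so let $R_c$ be the nonempty union of those among $Q,Q'$ that miss $B(c)$. Take $c,c',x,Z$ as in Definition 3, say with $x\in Q$. If $Q$ misses $B(c')$, then $x\in R_{c'}$. Otherwise $Q'$ misses $B(c')$, so $Z$ is disjoint from both sets. By assumption, $F-Z$ then contains a path from $x$ to $Q'\subseteq R_{c'}$. We have built a refuge, a contradiction.

**Step 2: layers.** Fix a node $s$, and put $\lambda(x)=d_F(s,x)$. *For $i\ge0$ and a component $Q$ of $F[\lambda>i]$, the following hold.*

1. *$N(Q)$ lies within distance $3r-1$ of a single node.*
2. *If $i\ge2r$, there is a set $A\supseteq Q$ with $|N(A)|\le m$, $N[A]\subseteq\{\lambda>i-2r\}$ and $N(A)\subseteq\{\lambda\le i+2r\}$.*

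All nodes of $N(Q)$ have $\lambda=i$. If $i<2r$, item 1 holds with the node $s$. Otherwise, apply Step 1 to $Q$ and $Q'=\{\lambda\le i-2r\}$, and obtain $Z\subseteq B(c)$.

For $y\in N(Q)$, a shortest $s$–$y$ path must meet $Z$. It does so at a node with $i-2r<\lambda\le i$, which is within distance $2r-1$ of $y$. Hence $d_F(c,y)\le3r-1$, proving item 1.

This also shows that $Z$ contains a node with $\lambda\le i$. Any two nodes of $Z$ are within distance $2r$, so $Z\subseteq\{\lambda\le i+2r\}$. The component $A$ of $F-Z$ containing $Q$ now satisfies item 2.

**Step 3: nested sets give a decomposition.** Say that $A$ and $A'$ *touch* if $A\cap N[A']\ne\emptyset$. This relation is symmetric. Consider a rooted tree of sets with root $V(F)$, in which siblings do not touch and $N[A']\subseteq A$ for each child $A'$ of $A$. Put

$$\beta_A=N[A]\setminus\bigcup_{A'\text{ child of }A}A'.$$

These bags form a tree decomposition. A node $x$ lies in the bag of the deepest set containing it, and otherwise only in the bags of those children $A'$ of that set with $x\in N(A')$. An edge lies in the bag of a deepest set containing one of its ends. The adhesion set between $A$ and a child $A'$ is $N(A')$.

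Apply this first to the components of $F[\lambda>i]$, for $i=0,1,\dots$. The root bag is $\{s\}$, and the bag of a component $Q$ lies within distance one of $N(Q)$. Item 1 gives $F\in\mathcal T_{3r,\infty}$.

**Step 4: uncrossing.** For $j\ge0$, put $V_j=\{\lambda>4rj\}$. Call a set $A$ *$j$-good* if

$$|N(A)|\le m,\qquad N[A]\subseteq V_j,\qquad N(A)\cap V_{j+1}=\emptyset.$$

By item 2 with $i=4rj+2r$, the $j$-good sets cover $V_{j+1}$. Choose a family $\mathcal F_j$ of nonempty $j$-good sets that covers $V_{j+1}$ and has minimum total size.

We claim that distinct members $A,A'$ do not touch. Put $D=A\setmin N[A']$ and $D'=A'\setminus N[A]$. Then

$$N(D)\subseteq(N(A)\setminus A')\cup(N(A')\cap A),\qquad N(D')\subseteq(N(A')\setminus A)\cup(N(A)\cap A').$$

Hence $|N(D)|+|N(D')|\le|N(A)|+|N(A')|$, and by symmetry we may assume $|N(D)|\le m$. The first inclusion then shows that $D$ is $j$-good. Replacing $A$ by $D$, or deleting $A$ if $D$ is empty, keeps $V_{j+1}$ covered: each removed node lies in $A'$ or in $N(A')$, and $N(A')$ misses $V_{j+1}$. If $A$ and $A'$ touched, this replacement would reduce the total size. The claim follows.

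Now split the members of $\mathcal F_j$ into their connected components. They remain $j$-good and pairwise non-touching.

For $A'\in\mathcal F_{j+1}$, the connected set $N[A']$ is contained in $V_{j+1}$. It therefore lies in a unique member of $\mathcal F_j$, which we take as the parent of $A'$. The members of $\mathcal F_0$ have parent $V(F)$. Step 3 gives a decomposition of adhesion at most $m$.

The root bag misses $V_1$, so it lies within distance $4r$ of $s$. Consider $A\in\mathcal F_j$. A node of $N[A]\cap V_{j+2}$ belongs to a member of $\mathcal F_{j+1}$. The parent of that member touches $A$, and hence equals $A$. Thus $\beta_A$ misses $V_{j+2}$.

Moreover, $N[A]$ lies in a single component $Q$ of $F[V_j]$. Following a shortest path toward $s$, every node of $\beta_A$ reaches $N(Q)$ within $8r$ steps. By item 1, $\beta_A$ lies within distance $11r$ of one node. So $F\in\mathcal T_{11r,m}$.

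**Step 5: orders one and two.** We use the following observation, which holds for every $m$.

($*$) *If no two nodes of a set $U$ can be separated by at most $m$ other nodes, then $U$ lies in a ball.*

Otherwise $R_c=U\setminus B(c)$ would be a refuge.

For $m=1$, observation ($*$) places every block in a ball. The block decomposition then shows that $F\in\mathcal T_{r,1}$.

For $m=2$, it suffices to decompose each 2-connected block. We use the theorem of Tutte (1966). A 2-connected graph has a tree decomposition of adhesion two whose torsos are 3-connected graphs, bonds or cycles, with no two cycles adjacent. A bond consists of two nodes joined by at least three parallel edges. Each torso edge is either real or *virtual*. A virtual edge stands for the part of the graph beyond an adhesion set. These parts are internally disjoint, and each contains a path between the ends of its virtual edge.

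Any two nodes of a bond or a 3-connected torso are joined in $F$ by three internally disjoint paths. By ($*$), these bags lie in balls.

Now let $U$ be the node set of a cycle torso, and suppose that $U$ lies in no ball. Each component of $F-U$ attaches to one node of $U$ or to two consecutive nodes. A shortest path from any node $c$ thus visits $U$ along consecutive nodes, starting at $c$ or at an attachment of the component containing $c$. So $I_c=U\cap B(c)$ is empty or induces a path in the cycle. There are two cases.

*Case 1: two paths $I_c$ and $I_{c'}$ together contain every edge of the cycle.* Split the cycle at the two ends of $I_c$. The resulting arcs lie in $B(c)$ and $B(c')$, and they share two nodes. Replace $U$ by these two bags, and attach each neighboring bag to the arc containing its virtual edge.

*Case 2: no such pair exists.* We show that $R_c=U\setminus I_c$ is a refuge, which is a contradiction. Take $c,c',x,Z$ as in Definition 3. Some cycle edge lies in neither $I_c$ nor $I_{c'}$, so it has an end in $R_c$ and an end in $R_{c'}$, possibly the same one. Since $R_c$ is an arc, the cycle contains a path from $x$ to $R_{c'}$ whose nodes avoid $Z$.

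Each virtual edge of the cycle is shared with a bond or a 3-connected torso. Its part therefore contains two internally disjoint paths between its ends. So our path can be realized in $F-Z$, unless $Z$ consists of two interior nodes of one such part. In that event all other cycle edges are passable, and $U$ lies in one component of $F-Z$. Either way, $x$ reaches $R_{c'}$.

Only Case 1 can occur, and hence $F\in\mathcal T_{r,2}$. $\square$

### Proofs for Theorem 2 and Its Corollaries

**Theorem 2 and Corollary 1.** Part (a) is contained in Theorem 1. A countable pattern has no refuge by Lemma 1, so Lemma 2 gives (b) and (c). Corollary 1 follows from (a) and (b). $\square$

**Corollary 2.** If $r'\ge r$ and $m'\ge m$, then $\mathcal T_{r,m}\subseteq\mathcal T_{r',m'}$, and Theorem 1 applies. Otherwise, by Lemma 1 and Theorem 1, it suffices to find $F\in\mathcal T_{r,m}$ with an $(r',m')$-refuge.

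Suppose $m>m'$. Take a long path and join all pairs of nodes at distance at most $m'+1$. The maximal cliques show that this graph is in $\mathcal T_{1,m'+1}$. It is $(m'+1)$-connected and lies in no ball of radius $r'$, so the complements of these balls form a refuge.

Suppose $r>r'$. Take a square grid with $2r'+2$ rows. Join a new node to all grid nodes by internally disjoint paths of length $r'+1$. A single bag shows that this graph is in $\mathcal T_{r,1}$. A ball of radius $r'$ meets at most $2r'+1$ rows and at most $2r'+1$ columns. It therefore misses some *cross*, the union of a row and a column. Let $R_c$ be the union of the crosses missed by the ball at $c$. Crosses are connected and any two intersect, so this is a refuge for every order. $\square$

**Corollary 3.** The first statement follows by a standard argument (Curticapean et al., 2017; Seppelt, 2023). The subgraph count of $F$ equals $\sum_{F'}a_{F'}\hom(F',\cdot)$, where $F'$ ranges over the non-isomorphic quotients of $F$ and every $a_{F'}$ is nonzero. This proves sufficiency.

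Conversely, suppose that the subgraph count is determined, and let $G\equiv_{r,m}H$. Homomorphism counts multiply under categorical products, so Theorem 1 gives $G\times K\equiv_{r,m}H\times K$ for every graph $K$. Thus

$$\sum_{F'}a_{F'}\big(\hom(F',G)-\hom(F',H)\big)\hom(F',K)=0\quad\text{for all }K.$$

The functions $\hom(F',\cdot)$ are linearly independent (Lovász, 2012), so each difference vanishes.

If $\ell\le4r$, the cycle $C_\ell$ is the union of two paths of length at most $2r$. In every quotient, their images form an $(r,\infty)$-decomposition with two bags.

If $\ell>4r$, let $R_c$ be the arc outside $B(c)$. Two balls contain at most $4r$ edges, so some edge has an end in $R_c$ and an end in $R_{c'}$. Hence $R_c\cup R_{c'}$ is connected and avoids $B(c)\cap B(c')$. This is an $(r,\infty)$-refuge, and Lemma 1 applies. $\square$

### Proof for Proposition 1

Divide a 10-cycle into consecutive pairs of nodes, numbered $0,\dots,4$. Add a clique of five *guards*, indexed by the triples

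$$123,\quad013,\quad234,\quad024,\quad023.$$

Join each guard to both nodes of every pair in its triple. Call the resulting graph $F$.

**No decomposition exists.** Suppose that $F\in\mathcal T_{1,\infty}$. Delete the guards and contract the pairs. The ball around a guard becomes its triple. The ball around any other node becomes two consecutive indices, and these lie in a listed triple. We obtain a tree decomposition of the 5-cycle in which every bag lies in a listed triple.

Join indices that share a bag. The resulting graph is chordal, so it contains a triangulation of the pentagon, and each of its triangles lies in a bag. Every such triangulation has two triangles that consist of consecutive indices and share exactly one index. The only listed triples of consecutive indices are $123$ and $234$, and they share two. This is a contradiction.

**A network counts $F$.** Let $A$ be the adjacency matrix of the input. Fix an ordered 5-clique $\bar g$ as the image of the guards. Let $W_i$ be the set of common neighbors of the images of the guards whose triples contain $i$, and let $D_i$ be its diagonal indicator matrix. Put $M_i=D_iAD_iAD_{i+1}$, with indices modulo 5. The number of homomorphisms extending $\bar g$ is $\operatorname{tr}(M_0M_1M_2M_3M_4)$.

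The ball around the image of guard $ijk$ contains $\bar g$ and $W_i\cup W_j\cup W_k$. We store a matrix entry at $(x,y)$ in the state of the 7-tuple $(\bar g,x,y)$.

1. Guard $123$ computes $M_1M_2$, and guard $234$ computes $M_2M_3$.
2. Guard $013$ computes $P=M_0M_1M_2$, and guard $024$ computes $Q=M_2M_3M_4$.
3. Guard $023$ sees $P$, $M_2$ and $Q$, and computes $\operatorname{tr}(PM_2^+Q)$, where $M_2^+$ is the Moore–Penrose inverse.

All these operations commute with relabeling. Since $M_2M_2^+M_2=M_2$, the last value is the required trace. Summing over $\bar g$ in the state of the empty tuple gives $\hom(F,\cdot)$. $\square$

### Proof for Theorem 3

Let $G$ be connected, with $n$ nodes and a decomposition of breadth at most $\rho$. Put $r=2\rho+1$, and suppose $H\equiv_{r,\infty}G$. Then $H$ also has $n$ nodes. Write $\chi(\bar x)$ for the sequence of all colors of $\bar x$.

Suppose that $\chi(\bar x)=\chi(\bar y)$ and that $v$ covers $\bar x$. For each $t$, some isomorphism from $S_v$ to a neighborhood subgraph sends $\bar x$ to $\bar y$ and preserves $\chi^{(t)}$. There are finitely many candidates, and later colors determine earlier ones. So one such isomorphism preserves $\chi$.

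**A covering map.** Replace each bag by the set of nodes within distance $\rho+1$ of it. This is again a tree decomposition, because the bags meeting a connected set form a subtree. It has breadth at most $r$, and every ball of radius $\rho+1$ lies in a bag.

Start at any bag with the empty tuple, and extend across the adhesion sets using the isomorphisms above. This yields a homomorphism $g:G\to H$ that is injective and preserves $\chi$ on each bag. Since $\chi$ determines degrees, $g$ maps the neighbors of each node bijectively to the neighbors of its image. So $g$ is a covering map onto a component of $H$. In particular, all its nonempty fibers have the same size.

If $x,y\in V(G)$ satisfy $\chi(x)=\chi(y)$, the same construction, started at a bag containing $x$ with $x\mapsto y$, gives a covering map $G\to G$. This is an automorphism because $G$ is finite and connected. Each fiber of $g$ therefore lies in one orbit of $\mathrm{Aut}(G)$.

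**Injectivity.** Every tree decomposition has a bag whose deletion leaves components with at most $n/2$ nodes. In the original decomposition, this bag lies in a ball $X$ of radius $\rho$ around some node $c$, and $X$ has the same property. So does the ball $X'$ of radius $\rho$ around any $c'$ in the orbit of $c$.

Suppose that $d_G(c,c')>2\rho+1$. Then $X$ and $X'$ do not touch. Let $C$ be the component of $G-X$ containing $X'$. The set $V(G)\setminus C$, together with one neighbor of $X$ in $C$, is connected, misses $X'$, and has more than $n/2$ nodes. This is a contradiction.

Thus every $c'$ in the fiber containing $c$ lies with $c$ in a ball of radius $\rho+1$. The map $g$ is injective on that ball, so $c'=c$. All nonempty fibers are therefore singletons. Since $H$ has $n$ nodes, $g$ is an isomorphism.

**The converse.** If a connected graph $F$ has tree-breadth greater than $3r$, then Lemma 2 gives an $(r,\infty)$-refuge. Lemma 1 gives two equivalent thickenings, and they are non-isomorphic because their counts of $F$ differ.

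Finally, taking preimages of bags under $\pi$ shows that a thickening of a graph of tree-breadth $\rho$ has tree-breadth at most $\rho+2$. The statement about classes now follows from the first two statements. $\square$
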